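# Online Double Oracle with a Provably Small Effective Strategy Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Double Oracle (ODO) plays a large zero-sum game without regret while using only an *effective strategy set* of $k$ pure strategies. Its authors suggest that $k$ is linear in the support size of the Nash equilibrium (NE), but on known examples $k$ is of the order of the whole game. We ask whether *any* no-regret learner has the suggested property against a strategic opponent, and we construct one. It replaces the best-response step by a test against random thresholds, and has regret $\tilde O(\sqrt T)$ against every opponent. With high probability it uses $\tilde O(d)$ pure strategies, where $d$ is the rank of the columns that the opponent plays. This holds even if the opponent is adaptive and sees the thresholds. Against an opponent with regret $\tilde O(\sqrt T)$, and hence in self-play, it uses $\tilde O(s+\Delta^{-2})$ strategies whatever the rank, where $s$ and $\Delta$ are the support size and the gap of the unique NE. Lower bounds show that the dependence on $d$ is optimal up to logarithms, that a gap term is unavoidable, and that deterministic learners who do not know the game need $\Omega(d^2)$ strategies.

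## 1 Introduction

In a large game, each pure strategy that a player deploys has to be built, stored and evaluated. Double Oracle (DO) methods [1] therefore work with a small, growing set of strategies. Dinh et al. [2] made this approach *rational*: their Online Single Oracle (OSO), and its self-play version ODO, have regret $O(\sqrt{Tk\log k})$, where $k$ is the size of the final set. Based on experiments against a no-regret opponent, they argue that $k$ is linear in the NE support size. They leave a bound on $k$ open.

Such a bound faces two obstacles. **Firstly**, best responses can be the wrong strategies to add. The bigger-number game [3] has a unique, pure NE with a constant gap. Yet a best response never exceeds the largest number in the opponent's mixture by more than one [3, 4]. Started from the smallest number, the two ODO players must add all $n$ numbers between them to approach the NE. **Secondly**, a strategic opponent sees which strategies have been added and can favour the others. To our knowledge, the bounds on $k$ available against such an opponent are polynomial in $T$ or in $n$, even at constant rank.

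This leads to our question: *is there a rational learner whose effective strategy set is nearly linear in the number of strategies that matter to its opponent?* We answer yes, with *Random-Threshold OSO* (RT-OSO). It uses the same feedback as OSO and knows neither the matrix, its rank, nor its equilibrium.

**Table 1.** Rational learners in an $n\times m$ game. The notation $\tilde O$ hides powers of $\log(nmT/\delta)$, where $\delta$ is the failure probability.

| Method | Regret | Pure strategies used | Opponent |
|---|---|---|---|
| Multiplicative weights [5] | $O(\sqrt{T\log n})$ | $n$ | adaptive |
| Lazy perturbed leader [6] | $O(\sqrt{T\log n})$, expected | $\tilde O(\sqrt T)$, expected | oblivious |
| OSO [2] | $O(\sqrt{Tk\log k})$ | can be $\Omega(n)$ | adaptive |
| **RT-OSO** | $\tilde O(\sqrt T)$ | $\tilde O(d)$ | adaptive |
| **RT-OSO** | $\tilde O(\sqrt T)$ | $\tilde O(s+\Delta^{-2})$ | adaptive, with regret $\tilde O(\sqrt T)$ |

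Our results are theoretical, and the powers of the logarithm are large. RT-OSO reads the whole loss vector in each round. It economises on the strategies that are played, and does not run on a black-box best-response oracle.

## 2 Related Work

Later analyses of online DO methods, such as Virtual Double Oracle [7], still state their rates in terms of $k$. Zhang and Sandholm [3] proved lower bounds for DO, and Li and Huang [4] extended the bigger-number bound to every meta-solver. Maiti et al. [8] find an NE of support $s$ from $\tilde O(ns^5)$ entries with no gap assumption, but their method is centralised and has no regret guarantee.

In online learning, Gofer et al. [9] bound the regret by the number of leaders, and Hazan et al. [10] bound it by the rank. Neither bounds the number of experts used in terms of the rank. Limiting switches does not settle our question, since regret $O(\sqrt T)$ against adaptive opponents requires $\Omega(T)$ changes of mixed strategy [11].

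Our proof borrows several tools:

- sleeping experts on dyadic intervals [12, 13];
- the memorylessness of exponential perturbations [6];
- determinant-based row selection [14], run backwards in time as in [15];
- Gaussian sketches [16];
- perceptron-style covering arguments [17];
- sparsification by sampling [18].

The new ingredients are the admission score and the bound on its metric entropy (Lemma 3).

## 3 Notations & Preliminaries

The loss matrix $A\in[0,1]^{n\times m}$ is fixed before play. In round $t$ the row player chooses a mixed strategy $\pi_t$, the opponent chooses $c_t$, and the row player observes $\ell_t=Ac_t$. We write
$$r_t=\langle\pi_t,\ell_t\rangle\mathbf 1-\ell_t\in[-1,1]^n,\qquad R_T=\max_i\sum_{t=1}^T r_{t,i}.$$
The opponent's regret is $R'_T=\max_j\sum_t\pi_t^\top A(e_j-c_t)$. The **effective strategy set** contains every row that some $\pi_t$ plays with positive probability, and $k$ is its size.

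For a set $S$ of columns, $A_S$ is the corresponding submatrix, and
$$\mu_S=\sum_{t=1}^T\sum_{j\notin S}c_{t,j}$$
is the total mass that the opponent puts outside $S$.

**Nash Equilibrium.** Let $(\pi^*,c^*)$ be an NE with value $v^*$. The *gap* of column $j$ is $g_j=v^*-\pi^{*\top}Ae_j\ge0$, and $s_\Delta=|\{j:g_j<\Delta\}|$. If the NE is unique, then $g_j=0$ exactly when $j\in\operatorname{supp}(c^*)$ [19]. The *gap of the NE* is then the least positive $g_j$, or $1$ if there is none. For that value of $\Delta$ we have $s_\Delta=s:=|\operatorname{supp}(c^*)|$.

**Dyadic Norm.** For ease of notation, $T\ge2$ is a power of two. Let $\mathcal D$ be the set of dyadic subintervals of $[T]$, which have $L=1+\log_2T$ different lengths. For a sequence $u$ and a set of rounds $J$, write $u(J)=\sum_{t\in J}u_t$. For scalar $u$, define the Euclidean seminorm
$$\|u\|_J=\Big(\sum_{I\in\mathcal D}u(I\cap J)^2\Big)^{1/2}.$$
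For disjoint $J,J'$ it satisfies
$$|u(J)|\le\|u\|_J\le\sqrt L\sum_{t\in J}|u_t|,\qquad\|u\|_{J\cup J'}\le\|u\|_J+\|u\|_{J'}.\tag{1}$$
If $x$ is a sequence of vectors, $x^i$ denotes the sequence of their $i$-th coordinates.

## 4 Random-Threshold Online Double Oracle

We first present the single-player algorithm, then treat no-regret opponents and self-play, and finally give lower bounds.

### 4.1 Random-Threshold Online Single Oracle

Fix $\delta\in(0,1)$ and set
$$\Lambda=\Big\lceil\log_2\frac{4nmT}{\delta}\Big\rceil,\quad\kappa=\frac1{2\sqrt\Lambda},\quad\gamma=\frac\kappa{8\Lambda},\quad\beta=21\Lambda\sqrt T,\quad\sigma=\frac{2\beta}\gamma.$$
Note that $\Lambda\ge\max\{3,L\}$ and $\kappa\sigma=336\Lambda^2\sqrt T$.

**Definition (Scale and Score).** For a scalar sequence $u$ and $0\le t\le T$, let
$$z_t(u)=\sigma+\max_{t'\le t}\|u\|_{[t']},\qquad F_t(u)=\frac{u([t])-\kappa\sigma}{z_t(u)}.$$

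The score $F_t(r^i)$ measures the regret against row $i$ relative to how much that regret has moved. It starts at $-\kappa$. A row that falls far behind and then recovers most of its deficit gets a score near zero, so it can be admitted long before it becomes a best response.

**Algorithm 1: RT-OSO**

1. Draw independent standard exponentials $E_1,\dots,E_n$ and set $\theta_i=-\kappa E_i/\Lambda$. Let $\Pi$ consist of one arbitrary row. Put $\eta_I=\min\{\frac12,\sqrt{\Lambda/|I|}\}$.
2. For $t=1,\dots,T$:
   - For each $I\in\mathcal D$ starting at $t$ and each $i\in\Pi$, create a weight $w_{i,I}=1$.
   - Play $\pi_{t,i}\propto\sum_{I\ni t}\eta_Iw_{i,I}$, summing over the existing weights.
   - Observe $\ell_t$. Multiply each existing $w_{i,I}$ with $I\ni t$ by $1+\eta_Ir_{t,i}$.
   - Admit to $\Pi$ every row $i\notin\Pi$ with $F_t(r^i)\ge\theta_i$.

Each round takes $O(n\log T)$ operations.

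**Theorem 1 (Regret and Size Bound of RT-OSO).** *RT-OSO always has $R_T\le350\Lambda^2\sqrt T$. There is an absolute constant $C$ such that, for every $A$, with probability at least $1-\delta$ over the thresholds, the following holds simultaneously for all sequences $c_1,\dots,c_T$:*
$$k\le C\Lambda^{12}\min_{S\subseteq[m]}\Big(1+\operatorname{rank}(A_S)+\frac{\mu_S^2}{T}\Big).$$

(The full proof is in Appendix A.)

*Proof sketch.* After a row is admitted, its score cannot rise much further. So every threshold is nearly above its row's peak score, and the thresholds of admitted rows nearly equal their peak scores. For a fixed vector of peak scores, $k$ such coincidences have probability at most $3^{-k}$. The main step shows that an entire run in a $d$-dimensional subspace can be encoded in $\tilde O(d)$ bits, accurately enough to recover all the scores. A union bound over the codes then covers every opponent.

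**Remark 1.** Taking $S$ to be the set of columns that the opponent plays gives $k=\tilde O(d)$. In particular, the learner needs only polylogarithmically many pure strategies for each pure strategy that its opponent uses. Since the event covers all sequences, the opponent may choose those columns adaptively and may know the thresholds.

### 4.2 No-Regret Opponents and Self-Play

A no-regret opponent may play every column, but it puts little mass on columns with a large gap. This yields the relation between $k$ and the NE support that was suggested in [2], with an additional gap term.

**Theorem 2.** *On the event of Theorem 1, for every opponent and every $\Delta>0$,*
$$k\le2C\Lambda^{12}\Big(s_\Delta+\frac{(R_T+R'_T)^2}{T\Delta^2}\Big).$$
*In particular, if the NE is unique, with support size $s$ and gap $\Delta$, and $R'_T=O(\Lambda^2\sqrt T)$, then*
$$k=O\big(\Lambda^{12}s+\Lambda^{16}\Delta^{-2}\big).$$
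*If both players run RT-OSO, their average strategies form a $(700\Lambda^2/\sqrt T)$-NE. With probability at least $1-2\delta$ both players satisfy these size bounds, each with its opponent's gaps.*

(The full proof is in Appendix B.1.)

On the bigger-number game, each player therefore uses $\operatorname{polylog}(nT)$ strategies.

### 4.3 Considering Arbitrary Learners

The next theorem shows which features of these bounds are forced.

**Theorem 3.**

*(a) Let $1\le p\le d$. There are a game with $n=d2^p$ and $m\le3d$, and an opponent who sees only past play, with the following property. For every learner, even one who knows $A$, with probability at least $\frac12$ either $k>dp/4$ or $R_T\ge T/(2d^2)-d^2$.*

*(b) For every deterministic learner who does not know $A$, there are a game with $n=d^3$ and $m=2d$, and an opponent, such that either $k\ge d^2$ or $R_T\ge T/(2d)-2d^2$.*

*(c) Let $n\ge2$ and $\Delta=1/(2n)$. There is a distribution over $n\times(n+1)$ games, each with a unique, pure NE of gap $\Delta$, and an opponent who best responds to $\pi_t$, so that $R'_T\le0$. For every learner who does not know $A$, with probability at least $\frac12$ either $k>1/(4\Delta)$ or $R_T\ge2\Delta T$.*

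(The full proof is in Appendix B.2.)

By (a), for large $T$ a rational learner needs $\Omega(d\min\{d,\log(n/d)\})$ strategies. So Theorem 1 is optimal in $d$, and some dependence on $\log n$ is necessary. By (b), deterministic methods such as OSO need $d^2$ strategies when $n$ and $T$ are suitable polynomials in $d$, whereas RT-OSO needs $\tilde O(d)$. By (c), no bound of the form $\tilde O(s)$ is possible without a gap term.

## 5 Conclusion

A player can be rational against a strategic opponent with an effective strategy set that is nearly linear in the rank of the opponent's play. Against a no-regret opponent, the set is nearly linear in the NE support size, up to a gap term. We leave open the correct powers of the logarithm, and the correct gap dependence between $\Delta^{-1}$ and $\Delta^{-2}$.

# Supplementary Material

## A Random-Threshold Online Single Oracle

For a sequence $x$ of vectors in $\mathbb R^n$, define its vector of *peak scores* by
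$$\Phi(x)_i=\max_{0\le t\le T}F_t(x^i).$$
By (1), $|F_t(u)|\le1$. Hence for any real $\hat u$ and any $\hat z>0$,
$$\Big|\frac{\hat u-\kappa\sigma}{\hat z}-F_t(u)\Big|\le\frac{|\hat u-u([t])|+|\hat z-z_t(u)|}{\hat z}.\tag{2}$$

### A.1 Regret Against Admitted Rows

**Lemma 1.** *If $i\in\Pi$ at the start of an interval $J$, then $r^i(J)\le\lambda\sqrt{|J|}$, where $\lambda=14\sqrt\Lambda$.*

*Proof.* An update changes the total weight by $\sum_i\sum_{I\ni t}\eta_Iw_{i,I}r_{t,i}$, which is a multiple of $\langle\pi_t,r_t\rangle=0$. At most $2nT$ weights are created and all are positive, so each stays at most $2nT\le e^\Lambda$.

Let $I\subseteq J$ be dyadic. Since $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$, we have $\eta_Ir^i(I)-\eta_I^2|I|\le\Lambda$. If $|I|\ge4\Lambda$, this gives $r^i(I)\le2\sqrt{\Lambda|I|}$. Otherwise the same bound follows from $r^i(I)\le|I|$.

Finally, $J$ is a disjoint union of dyadic intervals with at most two of each length, and $4\sum_{j\ge0}2^{-j/2}<14$. ∎

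### A.2 Scores After Admission

**Lemma 2.** *If $\theta_i>-\kappa$, then $\Phi(r)_i\le\theta_i+\gamma$.*

*Proof.* Put $u=r^i$, $z_t=z_t(u)$, and
$$G_t=z_t\,(F_t(u)-\theta_i)=u([t])-\kappa\sigma+|\theta_i|z_t.$$
Since $z_t\ge\sigma=2\beta/\gamma$, it suffices to show that $G_t\le2\beta$ for all $t$.

We have $G_0<0$, and $G_t<0$ whenever row $i$ is tested and rejected. This settles rows that never enter $\Pi$. If $i$ is admitted at the end of round $\tau$, then (1) gives
$$G_\tau\le G_{\tau-1}+1+\kappa\sqrt L\le\tfrac32.$$
For the initial row, take $\tau=0$.

Fix $t>\tau$, and let $H=(\tau,t]$ and $N=\max\{-u(H),0\}$. We claim that
$$\kappa\|u\|_{H'}\le N+\beta\quad\text{for every interval }H'\subseteq H.\tag{3}$$

Consider the disjoint pieces $I\cap H'$, as $I$ ranges over the dyadic intervals of one length. By Lemma 1, the positive values $u(I\cap H')$ have Euclidean norm at most $\lambda\sqrt T$.

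Write the negative values as $-f_1,-f_2,\dots$ with $f_1\ge f_2\ge\cdots$. Deleting the first $q$ of these pieces from $H$ leaves at most $q+1\le2q$ intervals. Lemma 1 and Cauchy–Schwarz give $u(H)\le-qf_q+\lambda\sqrt{2qT}$, so
$$f_q\le N/q+\lambda\sqrt{2T/q}.$$
Since $\sum_{q\le T}1/q\le L$, the negative values have Euclidean norm at most $2N+\lambda\sqrt{2TL}$.

All the values for this length thus have norm at most $2N+3\lambda\sqrt{T\Lambda}=2(N+\beta)$. Summing squares over the $L\le\Lambda$ lengths proves (3).

By (1) and (3), $z_t\le z_\tau+(N+\beta)/\kappa$. Since $|\theta_i|<\kappa$ and $u(H)+N=\max\{u(H),0\}$,
$$G_t\le\tfrac32+u(H)+N+\beta\le\tfrac32+\lambda\sqrt T+\beta\le2\beta.\qquad∎$$

### A.3 Encoding a Low-Dimensional Run

For a subspace $V\subseteq\mathbb R^n$, let $\mathcal X(V)$ be the set of sequences $x_1,\dots,x_T\in V$ with $\sum_t\|x_t\|_\infty\le2T$.

**Lemma 3.** *If $\dim V=d\ge1$, there is a set $\mathcal N(V)\subset\mathbb R^n$ with $\ln|\mathcal N(V)|=O(d\Lambda^{12})$ such that, for every $x\in\mathcal X(V)$, some $f\in\mathcal N(V)$ satisfies $\|\Phi(x)-f\|_\infty\le\gamma/2$.*

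*Proof.* Choose $d$ rows $j_1,\dots,j_d$ of a basis matrix of $V$ whose determinant has the largest absolute value. By Cramer's rule there are $a_1,\dots,a_n\in[-1,1]^d$, with $a_{j_l}=e_l$, such that
$$v_i=\langle a_i,(v_{j_1},\dots,v_{j_d})\rangle\quad\text{for all }v\in V.$$
These choices depend only on $V$.

Fix $x\in\mathcal X(V)$ and write $z_{t,i}=z_t(x^i)$. By (1), $\sigma\le z_{t,i}\le\sigma+2T\sqrt L\le2T\sigma$. Round $z_{t,i}$ up to a value $\omega_{t,i}$ in $\{\sigma,2\sigma,4\sigma,\dots,2T\sigma\}$. Then $\omega_{t,i}\le2z_{t,i}$, and both quantities are nondecreasing in $t$. We now construct a code for $x$.

**Step 1: a few rows control all the others.** A *probe* is a triple $(j,\omega,\tau)$. We maintain a list of probes and the matrix $M=\sum_{\text{probes}}a_ja_j^\top/\omega^2$.

Start with the $d$ probes $(j_l,2T\sigma,T)$. Then, for $t=T,T-1,\dots,1$, as long as some $i$ satisfies $a_i^\top M^{-1}a_i>\omega_{t,i}^2$, add the probe $(i,\omega_{t,i},t)$.

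After this addition $M\succeq a_ia_i^\top/\omega_{t,i}^2$, so row $i$ is not added again at the same $t$. There are therefore at most $2nT$ probes, and
$$\det M\le(\operatorname{tr}M/d)^d\le(2nT/\sigma^2)^d.$$
The determinant starts at $(2T\sigma)^{-2d}$, and each addition more than doubles it. So the final number $B$ of probes satisfies
$$B\le d+d\log_2(8nT^3)\le4d\Lambda.$$

For each $t\in[T]$, define a Euclidean norm on $V$ by
$$|v|_t^2=\sum_{\text{probes }(j,\omega,\tau):\ \tau\ge t}v_j^2/\omega^2.$$
Its matrix is $M$ as it stood after time $t$ was processed. By the stopping rule and Cauchy–Schwarz,
$$|v_i|\le\omega_{t,i}\,|v|_t\quad\text{for all }v\in V,\ i\in[n].\tag{4}$$
Every probe has $\omega\ge z_{\tau,j}\ge\|x^j\|_{[\tau]}$, and hence
$$\sum_{I\in\mathcal D,\ I\subseteq[\tau]}x^j(I)^2\le\omega^2.\tag{5}$$

**Step 2: sketching the scales.** Let $\zeta=\gamma/8$ and $K=\lceil8\Lambda/\zeta^2\rceil$. Take independent standard Gaussians $\xi_{h,I}$ for $h\in[K]$ and $I\in\mathcal D$. Define sequences in $V$ by
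$$y^{(0)}=x,\qquad y^{(h)}_t=\Big(\sum_{I\ni t}\xi_{h,I}\Big)x_t.$$
For $h\ge1$, the coordinate $y^{(h)}(J)_i=\sum_I\xi_{h,I}\,x^i(I\cap J)$ is a centred Gaussian of variance $\|x^i\|_J^2$.

We use the standard bound $\Pr(|\chi_K^2/K-1|\ge\zeta)\le2e^{-K\zeta^2/8}$. It shows that, except with probability $2nTe^{-\Lambda}<\frac12$,
$$\Big|\Big(\frac1K\sum_{h=1}^Ky^{(h)}([t])_i^2\Big)^{1/2}-\|x^i\|_{[t]}\Big|\le\zeta z_{t,i}\quad\text{for all }i,t.\tag{6}$$

Define the energies
$$\mathcal E_h=\sum_{I\in\mathcal D}|y^{(h)}(I)|_{\max I}^2=\sum_{\text{probes }(j,\omega,\tau)}\frac1{\omega^2}\sum_{I\in\mathcal D,\ I\subseteq[\tau]}y^{(h)}(I)_j^2.$$
By (5), $\mathcal E_0\le B$. Two dyadic intervals are either nested or disjoint, so for $I\in\mathcal D$,
$$\|x^j\|_I^2\le\sum_{I'\in\mathcal D,\ I'\subseteq I}x^j(I')^2+L\,x^j(I)^2.$$
Each $I'$ lies in at most $L$ dyadic intervals. Summing over $I\subseteq[\tau]$ and using (5) gives $\mathbb E\,\mathcal E_h\le2LB$ for $h\ge1$.

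By Markov's inequality, we can fix the Gaussians so that (6) holds and
$$\sum_{h=0}^K\mathcal E_h\le(4LK+1)B.\tag{7}$$

**Step 3: the code.** Let $\rho=\zeta/(2L)$. For each $h\in\{0,\dots,K\}$ and $I\in\mathcal D$, put $v=y^{(h)}(I)$ and $t=\max I$. We approximate $v$ as follows.

Start from $\hat v=0$. While some $i$ has $|v_i-\hat v_i|>\rho\,\omega_{t,i}$, let $\phi\in V$ represent the functional $v'\mapsto v'_i/\omega_{t,i}$ in the inner product of $|\cdot|_t$, and make the *move*
$$\hat v\leftarrow\hat v+\operatorname{sign}(v_i-\hat v_i)\,\rho\,\phi.$$
By (4), $|\phi|_t\le1$. Each move therefore decreases $|v-\hat v|_t^2$ by at least $2\rho^2-\rho^2=\rho^2$, so there are at most $|v|_t^2/\rho^2$ moves. Call the result $\hat y^{(h)}(I)$.

The code consists of the list of probes and the list of all moves, each move recorded as $(h,I,i,\omega_{t,i},\text{sign})$. The probes determine the norms $|\cdot|_t$, so the code determines every $\hat y^{(h)}(I)$. The Gaussians need not be recorded.

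We have $\zeta^{-2}=O(\Lambda^3)$, $K=O(\Lambda^4)$ and $\rho^{-2}=O(\Lambda^5)$. By (7), the total number of moves is at most
$$(4LK+1)B/\rho^2=O(d\Lambda^{11}).$$
Each probe and each move takes one of $e^{O(\Lambda)}$ values. Hence only $e^{O(d\Lambda^{12})}$ codes occur.

**Step 4: decoding.** Split $[t]$ into at most $L$ dyadic intervals according to the binary expansion of $t$. Let $\hat Y^{(h)}_t$ be the sum of $\hat y^{(h)}(I)$ over these intervals. Then
$$|\hat Y^{(h)}_{t,i}-y^{(h)}([t])_i|\le L\rho\,\omega_{t,i}\le\zeta z_{t,i}.$$
Define
$$\hat z_{t,i}=\sigma+\max_{t'\le t}\Big(\frac1K\sum_{h=1}^K\big(\hat Y^{(h)}_{t',i}\big)^2\Big)^{1/2}.$$
By (6), the triangle inequality and the monotonicity of $z_{t,i}$, we have $|\hat z_{t,i}-z_{t,i}|\le2\zeta z_{t,i}$. By (2),
$$f_i=\max_{0\le t\le T}\frac{\hat Y^{(0)}_{t,i}-\kappa\sigma}{\hat z_{t,i}}$$
differs from $\Phi(x)_i$ by at most $3\zeta/(1-2\zeta)\le\gamma/2$. The vector $f$ depends only on the code, and we let $\mathcal N(V)$ be the set of these vectors. ∎

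### A.4 Rarely Played Columns

**Lemma 4.** *For any run and any $S\subseteq[m]$, there are a subspace $V$, spanned by $\mathbf 1$ and at most $\operatorname{rank}(A_S)+\lceil\mu_S^2/T\rceil$ columns of $A$, and a sequence $x\in\mathcal X(V)$ with $\|\Phi(r)-\Phi(x)\|_\infty\le\gamma/2$.*

*Proof.* Write $\mu=\mu_S$. If $\mu=0$, take $x=r$.

Otherwise, draw $q=\lceil\mu^2/T\rceil$ independent pairs $(t,j)$ with $j\notin S$, each with probability $c_{t,j}/\mu$. Let $\hat c_t$ agree with $c_t$ on $S$. For $j\notin S$, let $\hat c_{t,j}$ be $\mu/q$ times the number of draws of $(t,j)$. Put
$$x_t=\langle\pi_t,\ell_t\rangle\mathbf 1-A\hat c_t.$$
Let $V$ be spanned by $\mathbf 1$, a column basis of $A_S$, and the drawn columns. Since $\sum_t\|\hat c_t\|_1=T$, we have $x\in\mathcal X(V)$.

Fix $i$ and $t$. The sequence $r^i-x^i$ equals $\sum_{l=1}^q(X_l-\mathbb EX_l)$, where the sequences $X_l$ are independent and $\|X_l\|_{[t]}\le\mu\sqrt L/q$ by (1). The seminorm is Euclidean, so
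$$\mathbb E\|r^i-x^i\|_{[t]}\le\mu\sqrt{L/q}\le\sqrt{LT}.$$
Changing one draw changes this norm by at most $2\mu\sqrt L/q$. By McDiarmid's inequality, the norm exceeds its mean by more than $\sqrt{2\Lambda LT}$ with probability at most $e^{-\Lambda}$.

Since $nTe^{-\Lambda}<1$, some outcome has $\|r^i-x^i\|_{[t]}\le3\Lambda\sqrt T$ for all $i$ and $t$. By (1) and (2), all scores then differ by at most $6\Lambda\sqrt T/\sigma\le\gamma/2$. ∎

### A.5 Proof of Theorem 1

**Regret.** A row that is tested and rejected in round $t$ has $F_t(r^i)<\theta_i\le0$, so $r^i([t])<\kappa\sigma$. The round of admission adds at most $1$, and Lemma 1 covers all later rounds. Hence
$$R_T\le\kappa\sigma+1+14\sqrt{\Lambda T}\le350\Lambda^2\sqrt T.$$

**Size.** The thresholds have distribution function $\Psi(a)=\min\{1,e^{\Lambda a/\kappa}\}$. It satisfies $\Psi(a+3\gamma)\le e^{3/8}\Psi(a)\le\frac32\Psi(a)$ for all $a$. For a fixed $f\in\mathbb R^n$, define
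$$W_i(f)=\begin{cases}0&\text{if }\theta_i<f_i-2\gamma,\\3&\text{if }f_i-2\gamma\le\theta_i\le f_i+\gamma,\\1&\text{otherwise.}\end{cases}$$
Then $\mathbb EW_i(f)=1+2\Psi(f_i+\gamma)-3\Psi(f_i-2\gamma)\le1$. By independence, $W(f)=\prod_iW_i(f)$ has mean at most $1$.

For $0\le D\le m$, let $\mathcal N_D$ be the union of the sets $\mathcal N(V)$ over all subspaces spanned by $\mathbf 1$ and at most $D$ columns of $A$. There are at most $(m+1)^D$ such subspaces, so $\ln|\mathcal N_D|=O((D+1)\Lambda^{12})$. These sets do not depend on the thresholds. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$W(f)\le2(m+1)|\mathcal N_D|/\delta\quad\text{for all }D\text{ and all }f\in\mathcal N_D.\tag{8}$$
Also, all thresholds exceed $-\kappa$, except with probability $ne^{-\Lambda}\le\delta/2$. Assume that both events hold.

Take any sequence $c_1,\dots,c_T$ and any $S$, and let $D=\min\{m,\operatorname{rank}(A_S)+\lceil\mu_S^2/T\rceil\}$. By Lemmas 3 and 4, some $f\in\mathcal N_D$ satisfies $\|f-\Phi(r)\|_\infty\le\gamma$. Then:

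- every row has $\theta_i\ge\Phi(r)_i-\gamma\ge f_i-2\gamma$, by Lemma 2;
- every admitted row has $\theta_i\le\Phi(r)_i\le f_i+\gamma$, by the admission rule.

At least $k-1$ rows were admitted, so $W(f)\ge3^{k-1}$. Now (8) gives $k=O((D+1)\Lambda^{12})$. ∎

## B Self-Play and Lower Bounds

### B.1 Proof of Theorem 2

By the definitions of the two regrets,
$$Tv^*-R'_T\le\sum_t\pi_t^\top Ac_t\le\sum_t\pi^{*\top}Ac_t+R_T.$$
Rearranging gives $\sum_{t,j}c_{t,j}\,g_j\le R_T+R'_T$. For $S=\{j:g_j<\Delta\}$ it follows that $\mu_S\le(R_T+R'_T)/\Delta$. Since $s_\Delta\ge1$, we also have $1+\operatorname{rank}(A_S)\le2s_\Delta$. Theorem 1 gives both size bounds.

In self-play, apply the same argument to the column player, whose loss matrix is $\mathbf 1\mathbf 1^\top-A^\top$. The duality gap of the average strategies is $(R_T+R'_T)/T\le700\Lambda^2/\sqrt T$. ∎

### B.2 Proof of Theorem 3

In parts (a) and (b), each row has a *type* in $[d]$. *Type column* $j$ gives loss $0$ to rows of type $j$ and loss $1$ to all other rows. A row is *old* if it was used in an earlier round. At most $k$ rounds use a row that is not old, and each of them contributes at least $-1$ to the regret against any comparator.

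**(a)** We use the product of a cube and a simplex, which also underlies Aggarwal's oracle lower bound [20]. The comparator is revealed bit by bit, as for branching experts [9].

The rows are the pairs $(b,j)\in\{0,1\}^p\times[d]$, where $j$ is the type. Besides the type columns, for each $l\in[p]$ and $a\in\{0,1\}$ there is a column $(l,a)$ with loss $\mathbb 1[b_l\ne a]$.

The opponent draws $b^*$ uniformly. A row *covers* the pair $(l,j)$ if it has type $j$ and agrees with $b^*$ on the first $l$ bits. The *stage* of a round is the least $l$ for which some pair $(l,j)$ is covered by no old row. For the least such $j$, the opponent plays uniformly over type column $j$ and the columns $(1,b_1^*),\dots,(l,b_l^*)$. If all pairs are covered, it plays arbitrarily.

In stage $l$, every old row has loss at least $1/(l+1)$. The uniform mixture of the rows $(b^*,1),\dots,(b^*,d)$ has loss $(1-1/d)/(l+1)$. So if some pair is never covered,
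$$R_T\ge\frac{T-k}{d(p+1)}-k.\tag{9}$$

When a row is first used in stage $l$, credit it with the number of pairs $(l',j)$ with $l'\ge l$ that it covers. The bits of $b^*$ after position $l$ are still uniform given the history, so the expected credit is at most $1+\frac12+\frac14+\dots=2$. By Markov's inequality, with probability at least $\frac12$ the first $\lfloor dp/4\rfloor$ rows used have total credit less than $dp$.

Each covered pair is credited to the first row that covers it, because the stage at that time is at most the pair's index $l'$. So on this event, either $k>dp/4$ or some pair is never covered. If $k\le dp/4$, then (9) gives $R_T\ge T/(2d^2)-d^2$.

**(b)** Take $d^2$ rows of each type. We define $d$ further columns by simulating the deterministic learner.

Let $Q_l$ be the set of old rows when stage $l$ begins, and let the $l$-th further column be the indicator of $Q_l$. Stage $l$ lasts as long as some type $j$ has no old row outside $Q_l$. During this stage the opponent plays the indicator column and type column $j$ with probability $\frac12$ each. After $d$ stages it plays arbitrarily. Columns that are never needed are set to zero. The resulting fixed matrix reproduces the simulated run.

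Each completed stage uses at least $d$ new rows. If $k<d^2$, stage $d$ is therefore never completed, and each type has a row that is never used. The uniform mixture of these $d$ rows always has loss $(1-1/d)/2$, while every old row has loss at least $\frac12$. Hence
$$R_T\ge\frac{T-k}{2d}-k\ge\frac T{2d}-2d^2.$$

**(c)** Draw $i^*\in[n]$ uniformly. Column $j\in[n]$ equals $e_j$ if $j\ne i^*$, and is zero if $j=i^*$. Column $0$ gives loss $\Delta$ to row $i^*$ and loss $2\Delta=1/n$ to the other rows. Then $(i^*,0)$ is a strict saddle point, so it is the unique NE, and its gap is $\Delta$.

While $\pi_t$ avoids $i^*$, the opponent plays the least $j$ that maximises $\pi_{t,j}$. This column pays at least $1/n$, so it is a best response, and the learner observes $e_j$.

Until $i^*$ is used, the run therefore coincides with a reference run in which the feedback is always this $e_j$. The reference run does not depend on $i^*$. With probability at least $\frac12$, row $i^*$ is not among the first $\lfloor n/2\rfloor$ rows that it uses.

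On this event, either $k>n/2=1/(4\Delta)$ or row $i^*$ is never used. In the second case the learner loses at least $2\Delta$ in every round while row $i^*$ loses nothing, so $R_T\ge2\Delta T$. ∎
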